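# Inertial Bregman Alternating Linearized Minimization Can Be Exponentially Sensitive to the Edge Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wu and Zeng solve a convex Retinex model, guided by a learned edge map, with an algorithm whose convergence theory allows inertia up to $1/2$. We ask how far this guarantee can be strengthened to stability with respect to the edge map. We treat constant parameters and both isotropic and anisotropic total variation. If the inertia is below $1/3$ and the steps are small enough, $K$ iterations amplify an error in the edge map by $O(\sqrt K)$. If the inertia $\alpha_1$ of the illumination exceeds $1/3$ and its step is small enough, the amplification can be exponential in $K$ on bounded images of side $O(K)$. For $\alpha_1\ge0.49$, this happens for every admissible step. As the step tends to zero, the worst-case growth factor per iteration tends to $\sqrt{8\alpha_1^2/(6\alpha_1-1-\alpha_1^2)}$ for $1/3<\alpha_1<1/2$. For pixelwise errors in the input image, any positive $\alpha_1$ allows exponential amplification when the step is small and the image size is unrestricted. The lower bounds concern very small perturbations and a suitably chosen starting point.

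## I. Introduction

Retinex methods brighten a dark photograph by separating illumination from reflectance. Huang, Wu and Zeng [1] guide this separation with an edge map $g$ predicted by a neural network. For a logarithmic image $s$, they minimize

$$E(l,r)=\Psi(l)+\frac\beta2\|l-s-r\|^2+\frac\alpha2\|\nabla r-\nabla g\|^2, \tag{1}$$

where $\Psi$ is a total variation (TV) and $\alpha,\beta>0$. Their solver is an inertial Bregman alternating linearized minimization algorithm. They prove that its bounded sequences converge when each inertial parameter is below one half of the modulus of the corresponding kernel and the steps are chosen accordingly.

Since $g$ is a prediction, it contains errors, and one would like the iterates to depend on it in a controlled way. The same dependence is differentiated when a network is trained through a fixed number of solver iterations [2]. The model itself behaves well. On an $n\times n$ image, its minimizers are $O(n)$-Lipschitz in $g$ up to additive constants (Remark 2).

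We show that the iterates can have a Lipschitz constant exponential in $n$, for parameters covered by [1]. Earlier instability examples for inertial methods use objectives designed for that purpose [3], [4]. Here the model is fixed, and only its data and the starting point are chosen. Table I gives a comparison.

**Table I. Results on the sensitivity of iterates.**

| Work | Inertia | Objective | Conclusion |
|---|---|---|---|
| [1] | below $1/2$ | includes (1) | convergence only |
| [5] | none | smooth convex | at most linear growth |
| [3] | tends to $1$ | constructed | exponential growth |
| [4] | heavy ball | constructed | automatic derivatives diverge |
| This paper | below $1/2$ | (1) | threshold $1/3$ and exact growth factor, for small steps |

Our contributions, all for constant parameters, are the following.

- Replacing the constant $2$ by $3$ in the step condition behind [1] gives an $O(\sqrt K)$ sensitivity bound, independent of the image size (Theorem 1).
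- Above inertia $1/3$, with small enough steps, we construct bounded images of side $O(K)$ with exponential sensitivity. We bound the growth factor from both sides, and the bounds meet in the small-step limit (Theorems 2 and 3).
- For the maximum norm, anisotropic TV and perturbations of $s$, the corresponding small-step threshold is $0$ (Theorem 4).

Section II reviews related work and preliminaries. Section III presents the algorithm and the hard image. Section IV proves the sensitivity bounds, Section V evaluates them in terms of the parameters, and Section VI concludes.

## II. Related Works

### A. Stability of inertial methods

The bound $1/2$ goes back to the inertial alternating method of Pock and Sabach [6]. Hien, Phan and Gillis [7] allow larger extrapolation under block convexity. These analyses use a descent inequality along one trajectory and do not compare two trajectories.

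The constant $1/3$ appears in the convergence theorem of Alvarez and Attouch [8] for monotone operators, which Lorenz and Pock [9] extended to forward-backward splitting. Our Theorem 1 adapts their argument to differences of trajectories. Our exponential upper bound is an instance of the circle criterion [10], [11].

Attia and Koren [3] proved exponential instability of Nesterov's method on smooth convex functions. Bolte, Pauwels and Vaiter [4] gave a heavy-ball example with convergent iterates and divergent automatic derivatives. Both exploit a linearization that switches over time. It is also known in robust control that arbitrary time-varying perturbations can make criteria of this type necessary [12].

We use the same switching principle. The difficulty is that the derivative of a TV proximal map is far from arbitrary, and the data are fixed before the iteration starts. Our main step is to make one fixed image produce a prescribed sequence of derivatives. Studies of locality and pixelwise error for TV, such as [13], [14], concern minimizers rather than iterates.

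### B. Preliminaries

Images are functions on an $n\times n$ grid, and $\|\cdot\|$ is the Euclidean norm. The operator $\nabla$ takes forward differences, which are zero across the boundary. The matrix $A=\nabla^\top\nabla$ has the constants as its kernel, and its other eigenvalues lie in $[4/n^2,8]$.

We write $\Psi(l)=\sum_\omega|\nabla_\omega l|$ as a sum over *links*. For anisotropic TV, a link is a grid edge. For isotropic TV, it is a stencil $\{x,x+(1,0),x+(0,1)\}$, and $\nabla_\omega l\in\mathbb R^2$.

The following lemma is a special case of the differentiation of proximal maps [15, Ch. 13].

**Lemma 1.** Fix an image $\bar l$, and call a link *flat* if $\nabla_\omega\bar l=0$. Let $|\bar p_\omega|\le1$ on flat links, and let $\bar p_\omega=\nabla_\omega\bar l/|\nabla_\omega\bar l|$ on the others. For $\tau_1>0$, define

$$\mathcal C=\{u:|\nabla_\omega u|=\bar p_\omega\cdot\nabla_\omega u\text{ for all flat }\omega\},\qquad
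\langle Wu,u\rangle=\sum_{\omega\text{ not flat}}\frac{|\nabla_\omega u|^2-(\bar p_\omega\cdot\nabla_\omega u)^2}{\tau_1|\nabla_\omega\bar l|}.$$

Then, for every $y$,

$$\lim_{\epsilon\downarrow0}\frac{\operatorname{prox}_{\Psi/\tau_1}(\bar l+\tau_1^{-1}\nabla^\top\bar p+\epsilon y)-\bar l}{\epsilon}
=Q(y):=\arg\min_{u\in\mathcal C}\big\{\|u-y\|^2+\langle Wu,u\rangle\big\}.$$

*Proof.* The quotient has norm at most $\|y\|$ and minimizes

$$\|u-y\|^2+\frac2{\tau_1\epsilon^2}\big(\Psi(\bar l+\epsilon u)-\Psi(\bar l)-\epsilon\langle\bar p,\nabla u\rangle\big).$$

The contribution of the non-flat links converges locally uniformly to $\langle Wu,u\rangle$. The flat links contribute $\epsilon^{-1}$ times a fixed nonnegative continuous function whose zero set is $\mathcal C$. Hence every limit point of the quotient lies in $\mathcal C$. Comparison with any other point of $\mathcal C$ shows that it equals $Q(y)$. ∎

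## III. Edge-guided Model with Algorithm

### A. The iteration

We apply Algorithm 1 of [1] to (1), with the kernels chosen there: $\frac12\|\cdot\|^2$ for $l$, and $\frac12\langle(\gamma I-\frac\alpha{\tau_2}A)\,\cdot,\cdot\rangle$ for $r$. For every image size, they are strongly convex with moduli

$$\rho_1=1,\qquad \rho_2=\gamma-8\alpha/\tau_2.$$

Let $\alpha_i$ be the inertial parameters, $\beta_i$ the extrapolation parameters of the gradient, and $1/\tau_i$ the steps. Put

$$b=\frac\beta{\tau_1},\quad c=\frac\beta{\tau_2\gamma},\quad\kappa=\frac\alpha{\tau_2\gamma},\quad a_1=\alpha_1-b\beta_1,\quad a_2=\frac{\alpha_2}\gamma-c\beta_2 .$$

Starting from $(l^{-1},r^{-1})=(l^0,r^0)$, the algorithm reads

$$\begin{aligned}
l^{k+1}&=\operatorname{prox}_{\Psi/\tau_1}\big((1+a_1-b)l^k-a_1l^{k-1}+b(r^k+s)\big),\\
r^{k+1}&=(1+a_2-c)r^k-a_2r^{k-1}+c(l^{k+1}-s)-\kappa A(r^k-g).
\end{aligned}\tag{2}$$

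Some signs in the specialized subproblems printed in [1] differ from those given by its Algorithm 1. We follow Algorithm 1, which is the method analyzed there.

### B. A switching image

The hard image consists of large flat squares, called *tanks*, joined by thin strips that can be connected or disconnected.

Fix $m\ge2$, numbers $\sigma_0,\dots,\sigma_{m-1}\in(0,1/3]$, and a large multiple $P$ of $30$. Constants in $O(\cdot)$ may depend on $m$, the $\sigma_j$ and the parameters of (2). They never depend on $P$ or on the number of iterations.

Let $\mathcal G$ be the grid graph on $\{0,\dots,m-1\}^2$ without the horizontal edges of its bottom row. In the pixel grid $[-P,mP]^2$, let $\Gamma$ be the union of the edges of $\mathcal G$, scaled by $P$, and the tanks

$$[jP,jP+\sigma_jP]\times[-\sigma_jP,0],\qquad 0\le j<m.$$

The *network* is $\mathcal N=\Gamma+\{(0,0),(1,0),(0,1)\}$, and its complement is the *sea*.

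Each edge $e$ of $\mathcal G$ becomes a strip two pixels wide. Its middle third, cut straight across, is the *gate* $G_e$. Removing all gates from $\mathcal N$ leaves one *junction* $B_x$ for each vertex $x$. We write $B_j$ for the junction containing tank $j$.

Take $\bar l=1_{\mathcal N}$. On flat links, put $\bar p_\omega=\nabla_\omega\sum_e1_{G_e}$, which is zero or a signed coordinate vector. On the other links, define $\bar p$ as in Lemma 1. Choose

$$\bar s=\bar l+\beta^{-1}\nabla^\top\bar p,\qquad A\bar g=\alpha^{-1}\nabla^\top\bar p,$$

with $\bar g$ of mean zero. Then $(\bar l,0)$ is a fixed point of (2) for the data $(\bar s,\bar g)$. Moreover, $0\preceq W\preceq A/\tau_1$.

A *cell* is a gate, a junction, or a class of sea pixels connected through flat links. Let $X$ be the space of images that are constant on each cell.

**Lemma 2.** For either TV, $\|\bar s\|_\infty$, $\|\bar g\|_\infty$ and $\dim X$ are $O(1)$, and

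$$\mathcal C=\{u\in X:\ u(G_e)\ge u(B_x)\text{ whenever }x\text{ is an endpoint of }e\}. \tag{3}$$

*Proof.* A flat link with $\bar p_\omega=0$ forces $u$ to be constant on it. A flat link at the end of a gate imposes the inequality in (3). In the isotropic case, it also forces the difference across the strip to vanish. Every pixel of $\mathcal N$ lies in the stencil of a pixel of $\Gamma$, and these stencils are flat. This proves (3).

The sea is a union of $O(1)$ single pixels and rectangles with both sides at least two. In such a rectangle, flat links connect all pixels except possibly the upper right corner. Thus $\dim X=O(1)$.

Clearly $\|\bar s\|_\infty\le1+4/\beta$. The fields $\bar p$ and $\nabla\bar l$ differ only on $O(1)$ grid edges, at corners and gate ends, and by at most one. Hence $\alpha\bar g-\bar l$ is, up to a constant, a combination with bounded coefficients of $O(1)$ solutions of $A\phi=\delta_x-\delta_{x'}$ with $x,x'$ adjacent. Such a $\phi$ attains its extremes at $x$ and $x'$, and

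$$(\phi(x)-\phi(x'))^2\le\|\nabla\phi\|^2=\phi(x)-\phi(x').$$

So its oscillation is at most one, and $\|\bar g\|_\infty=O(1)$. ∎

## IV. Sensitivity Results

We work under the following condition.

**Assumption 1.** The parameters are constant, $\alpha_i,\beta_i\ge0$, $\tau_i>0$, and

$$\tau_i(\rho_i-2\alpha_i)>(1+2\beta_i)\beta,\qquad i=1,2. \tag{4}$$

**Remark 1.** Constant parameters obeying Assumption 3 of [1] satisfy (4), by the two parameter estimates in the proof of its Lemma 1. That assumption permits every $\alpha_i<\rho_i/2$ together with arbitrarily large $\tau_i$. Condition (4) implies

$$b+2|a_1|<1,\qquad c+8\kappa+2|a_2|<1. \tag{5}$$

For fixed parameters and a fixed choice of TV, define

$$\Lambda_K=\sup\ \max_{k\le K}\frac{\|l^k(g)-l^k(g')\|}{\|g-g'\|}.$$

The supremum is over image sizes, images $s$, common starting points, and edge maps $g\ne g'$.

**Theorem 1.** Suppose that Assumption 1 holds in the stronger form

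$$\tau_i(\rho_i-3\alpha_i)>(1+3\beta_i)\beta,\qquad i=1,2. \tag{6}$$

Then $\Lambda_K\le\sqrt{6\alpha K/(\tau_1-\beta)}$ for either TV.

*Proof.* Let $e_1^k,e_2^k$ be the differences of the two runs in $l$ and $r$, and let $d_i^k=e_i^k-e_i^{k-1}$. Put

$$h=g-g',\quad \mu_i=\tau_i\alpha_i-\beta\beta_i,\quad M_1=(\tau_1-\beta)I,\quad M_2=\tau_2\gamma I-\alpha A.$$

With $\Delta=e_1^{k+1}-e_2^{k+1}$, the iteration gives

$$\begin{aligned}
M_1d_1^{k+1}-\mu_1d_1^k+\beta(\Delta+d_2^{k+1})+\zeta&=0,\\
M_2d_2^{k+1}-\mu_2d_2^k-\beta(\Delta+d_2^{k+1})+\alpha A(e_2^{k+1}-h)&=0 .
\end{aligned}$$

Here $\zeta$ is a difference of subgradients of $\Psi$, so $\langle\zeta,e_1^{k+1}\rangle\ge0$. Test the equations with $e_1^{k+1}$ and $e_2^{k+1}$, add them, and complete squares. Since $\|\nabla h\|^2\le8\|h\|^2$, we obtain

$$2\sum_i\langle M_id_i^{k+1}-\mu_id_i^k,e_i^{k+1}\rangle\le\frac\beta2\|d_2^{k+1}\|^2+4\alpha\|h\|^2 .$$

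In each block,

$$\begin{aligned}
2\langle Md^{k+1},e^{k+1}\rangle&=\|e^{k+1}\|_M^2-\|e^k\|_M^2+\|d^{k+1}\|_M^2,\\
2\langle d^k,e^{k+1}\rangle&=\|e^k\|^2-\|e^{k-1}\|^2+\|d^k\|^2+2\langle d^k,d^{k+1}\rangle .
\end{aligned}$$

Sum over $0\le k<j$. The terms containing both $\mu_i$ and $d_i$ have total size at most $3|\mu_i|\sum_{k\le j}\|d_i^k\|^2$. By (6), $3|\mu_i|<\tau_i\rho_i-\beta$. Therefore these terms and $\frac\beta2\sum_k\|d_2^k\|^2$ are absorbed by $\sum_{i,k}\|d_i^k\|_{M_i}^2$.

For $\Theta_j=\sum_i\|e_i^j\|_{M_i}^2$, it follows that

$$\Theta_j\le\tfrac13\Theta_{j-1}+4\alpha j\|h\|^2.$$

Induction gives $\Theta_j\le6\alpha j\|h\|^2$. ∎

**Remark 2.** For two minimizers of (1), the same test gives

$$\beta\|e_1-e_2\|^2+\alpha\|\nabla e_2\|^2\le\alpha\langle\nabla e_2,\nabla h\rangle.$$

After a common constant is subtracted, $\|e_1\|+\|e_2\|=O(n)\|h\|$.

To go beyond (6), we eliminate $r$. For $\xi\in[0,8]$, define

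$$\begin{aligned}
D(w,\xi)&=1-(1+a_2-c-\kappa\xi)w+a_2w^2,\\
H(w,\xi)&=(1+a_1-b)w-a_1w^2+\frac{bcw}{D(w,\xi)}=\sum_{j\ge1}H_j(\xi)w^j,\\
F(w,\xi)&=\frac{bw^2}{(1-w)D(w,\xi)}=\sum_{k\ge1}F_k(\xi)w^k .
\end{aligned}$$

By (5), $|a_2|<1$ and $0<c+\kappa\xi<2(1+a_2)$. Hence $D$ has no zero in $|w|\le1$, and $H_j(\xi)$ and $F_k(\xi)$ are uniformly bounded. Also $F_1=0$, and for $k\ge2$ the polynomial $F_k$ has leading term $b(-\kappa\xi)^{k-2}$.

Consider two runs with a common starting point, whose edge maps differ by $h$ and whose images differ by $f$. Let $v^k$ be the difference of their illuminations, with $v^k=0$ for $k\le0$. By the second line of (2), the arguments of the proximal map producing $l^k$ differ by

$$Y_k(v;h,f)=\sum_{j\ge1}H_j(A)v^{k-j}+\kappa F_k(A)Ah+(b-cF_k(A))f. \tag{7}$$

Now start from $(\bar l,0)$ with data $(\bar s+\epsilon f,\bar g+\epsilon h)$. By Lemma 1, nonexpansiveness of the proximal map and induction, $\epsilon^{-1}(l^k-\bar l)$ converges as $\epsilon\downarrow0$ to the *tangent iteration*

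$$u^k=Q\big(Y_k(u;h,f)\big). \tag{8}$$

Every difference quotient of (8) is therefore a limit of difference quotients of (2), with data arbitrarily close to $(\bar s,\bar g)$.

Given a set $E_k$ of edges of $\mathcal G$, let $X_k$ consist of those $u\in X$ with $u(G_e)=u(B_x)$ for all $e\in E_k$ and $x\in e$. Define the linear map

$$J_ky=\arg\min_{u\in X_k}\big\{\|u-y\|^2+\langle Wu,u\rangle\big\},\qquad \|J_k\|\le1 .$$

The next lemma shows that a single edge map can prescribe which gates conduct at every step.

**Lemma 3.** Let $P\ge30K$ be sufficiently large, and let $E_2,\dots,E_K$ be arbitrary. There is an $h$ such that, along (8) with $f=0$, the map $Q$ is affine with derivative $J_k$ near $Y_k(u;h,0)$ for every $2\le k\le K$.

*Proof.* We first construct delayed controls. For each gate or junction $B$, pick a pixel $z_B\in B$ on the side of a strip. For a gate, take it halfway along the strip. For a junction, take it at distance $P/6$ along the strip from the vertex.

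Next to $z_B$ lies a sea rectangle of depth $P/10$ that extends $P/10$ in both directions along the strip. Except possibly for one corner, it belongs to a single cell $\Sigma_B$. In particular, $|\Sigma_B|\ge P^2/100$.

Let $z$ be the pixel at distance $k-1$ from $z_B$ along the outward normal. The image $\kappa F_j(A)A\delta_z$ has sum zero and is supported within grid distance $j-1$ of $z$. For $j<k$, its support lies in $\Sigma_B$, so it is orthogonal to $X$. For $j=k$, its support leaves $\Sigma_B$ only at $z_B$, where its value is $-b\kappa^{k-1}\neq0$.

The value $Q(y)$ depends only on the projection of $y$ onto $X$. Thus, by changing $h$ at these pixels $z$, we leave all steps before $k$ unchanged. At the same time we add to the functional $\langle Y_k,\cdot\rangle$ on $X$ any functional of the form

$$v\mapsto\sum_B\eta_B\big(v(B)-v(\Sigma_B)\big).$$

We choose these changes successively for $k=2,\dots,K$. Let $y$ be the current value of $Y_k$. We seek numbers $\eta_B$ and an image $\phi\in X$ vanishing on $\mathcal N$ such that $u=\phi+\sum_{e\notin E_k}1_{G_e}$ satisfies, for all $v\in X$,

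$$\langle u+Wu-y,v\rangle-\sum_B\eta_B\big(v(B)-v(\Sigma_B)\big)=\sum_{e\in E_k}\sum_{x\in e}\big(v(G_e)-v(B_x)\big). \tag{9}$$

This is a square linear system in $(\phi,\eta)$. In its homogeneous version, the choice $v=1_B$ gives

$$|\eta_B|=|\langle W\phi,1_B\rangle|=O(P^{1/2})\|\phi\|,$$

because $B$ has perimeter $O(P)$. The choice $v=\phi$ then gives

$$\|\phi\|^2\le\sum_B|\eta_B|\,|\phi(\Sigma_B)|=O(P^{-1/2})\|\phi\|^2 .$$

For large $P$, the homogeneous system has only the zero solution, so (9) is solvable.

By (3), equation (9) is the optimality condition for $u=Q(Y_k)$ after the change of $h$. The constraints belonging to $E_k$ are active with multiplier one, and all others have slack one.

If $Y_k$ changes by a small $y'$, then $u+J_ky'$ remains feasible. The change in the gradient of the objective annihilates $X_k$. On $X$, it is therefore a combination of the active constraints with coefficients that tend to zero with $y'$. The multipliers stay positive, so $Q(Y_k+y')=u+J_ky'$. ∎

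Fix this $h$, and replace $(h,0)$ by $(h+\eta h',\eta f')$. Since $Y_1(u;h,0)=0$ and $Q$ is positively homogeneous, for small $\eta>0$ the solution of (8) changes by exactly $\eta v^k$, where

$$v^1=Q(bf'),\qquad v^k=J_kY_k(v;h',f')\quad(2\le k\le K). \tag{10}$$

We next choose the sets $E_k$. A partial matching of $\{0,\dots,m-1\}$ is *noncrossing* if any two of its pairs span nested or disjoint intervals. For a pair $j<j'$, take the path in $\mathcal G$ that rises from $(j,0)$ to height $j'-j$, runs horizontally, and descends to $(j',0)$. For a noncrossing matching, these paths are vertex-disjoint. Let $E_k$ be the set of their edges.

Let $\Pi_k$ act on $\mathbb R^m$ by replacing both entries of each matched pair by their mean with weights $\sigma_j^2,\sigma_{j'}^2$. For $x\in\mathbb R^m$, write $\iota x=P^{-1}\sum_jx_j1_{B_j}$.

**Lemma 4.** For fixed $x$, both $\|A\iota x\|$ and $\|J_k\iota x-\iota\Pi_kx\|$ are $O(P^{-1/2})$.

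*Proof.* Each $B_j$ has $\sigma_j^2P^2+O(P)$ pixels and perimeter $O(P)$. This gives the first estimate.

The orthogonal projection $\hat y$ of $\iota x$ onto $X_k$ averages over each matched pair together with the $O(P)$ pixels of its path. Hence $\|\hat y-\iota\Pi_kx\|=O(P^{-1/2})$. Using $\hat y$ as a competitor in the definition of $J_k$ gives

$$\|J_k\iota x-\hat y\|^2\le\langle W\hat y,\hat y\rangle\le\|\nabla\hat y\|^2/\tau_1=O(P^{-1}).\qquad∎$$

Let $t_*$ be the largest $t\le1$ such that $\operatorname{Re}H(w,\xi)<1$ for all $|w|<t$ and all $\xi\in[0,8]$. Define $t_0$ in the same way using only $\xi=0$. Then $0<t_*\le t_0\le1$.

**Theorem 2.** Under Assumption 1, for either TV,

$$\frac1{t_0}\le\liminf_{K\to\infty}\Lambda_K^{1/K}\le\limsup_{K\to\infty}\Lambda_K^{1/K}\le\frac1{t_*}.$$

Moreover, if $1<\lambda<1/t_0$, there is a constant $C$ with the following property. For all large $K$, there are a side length $n\le CK$ and images $s,g,g',l^0$ with entries bounded by $C$ such that, with $r^0=0$,

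$$\max_{k\le K}\|l^k(g)-l^k(g')\|\ge\lambda^K\|g-g'\|>0 .$$

*Proof.* We first prove the upper bound. Fix $t<t_*$, and let $\nu>0$ be the minimum of $1-\operatorname{Re}H(w,\xi)$ over $|w|=t$ and $\xi\in[0,8]$. For two runs, firm nonexpansiveness of the proximal map gives $\langle v^k,v^k-Y_k(v;h,0)\rangle\le0$. Diagonalize $A$ and apply Parseval's identity to $\sum_{k\le K}v^kw^k$ on $|w|=t$. This yields

$$\nu\sum_{k\le K}t^{2k}\|v^k\|^2\le\sum_{k\le K}t^{2k}\Big\langle v^k,v^k-\sum_jH_j(A)v^{k-j}\Big\rangle\le\sum_{k\le K}t^{2k}\langle v^k,\kappa F_k(A)Ah\rangle .$$

By the Cauchy–Schwarz inequality, $\|v^k\|=O(t^{-k})\|h\|$ uniformly in the image size.

We now prove the lower bound. The sequence $\Lambda_K$ is nondecreasing and positive for $K\ge2$, so we may assume $t_0<1$. Fix $t_0<t_1<1/\lambda$.

*Step 1: a rotating matching.* The harmonic function $\operatorname{Re}H(\cdot,0)$ vanishes at the origin and equals one somewhere on $|w|=t_0$. By the maximum principle, it exceeds one on a nonempty open subset of $|w|<t_1$. Hence there are an angle $\theta=\pi q/m$, with integers $q$ and $m\ge3$, and a number $0<\hat t<t_1$ such that

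$$\operatorname{Re}H(\hat te^{-\mathrm i\theta},0)=1. \tag{11}$$

Take $\sigma_j=1/3$ and $P=30K$, so that $n=O(K)$. At step $k$, match $j$ with $qk-j$ modulo $m$, leaving fixed points unmatched. The pairs are parallel chords of a regular $m$-gon, so they are noncrossing. The maps $J_k$ have period $m$.

Identify $z\in\mathbb C$ with the vector $(\operatorname{Re}(ze^{-2\pi\mathrm ij/m}))_j$, whose entries sum to zero. Under this identification,

$$\Pi_kz=e^{\mathrm i\theta k}\operatorname{Re}(e^{-\mathrm i\theta k}z).$$

Put $\psi=1/F(\hat te^{-\mathrm i\theta},0)$. The $B_j$ are congruent, so $\iota\psi$ has sum zero. We can therefore solve $\kappa Ah'=\iota\psi$ with $\|h'\|=O(K^2)$. Let $v^k$ solve (10) with this $h'$ and $f'=0$.

*Step 2: growth in the limit.* By Lemma 4 and induction, for each fixed $k$ we have $\|v^k-\iota(x_ke^{\mathrm i\theta k})\|\to0$ as $K\to\infty$. Here the real numbers $x_k$ vanish for $k\le0$ and satisfy

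$$x_k=\sum_{j\ge1}H_j(0)\cos(j\theta)\,x_{k-j}+F_k(0)\operatorname{Re}(e^{-\mathrm i\theta k}\psi).$$

For real $t\in(0,1)$ inside the radius of convergence of $\sum_kx_kt^k$, this means

$$\big(1-\operatorname{Re}H(te^{-\mathrm i\theta},0)\big)\sum_kx_kt^k=\operatorname{Re}\big(\psi F(te^{-\mathrm i\theta},0)\big).$$

At $t=\hat t$, the first factor vanishes by (11), while the right side equals one. The radius of convergence is therefore at most $\hat t$.

*Step 3: growth on images of side $O(K)$.* We claim that $\max_{k\le K}\|v^k\|>t_1^{-K}$ for all large $K$. Suppose that this fails along a sequence $K\to\infty$. For $p\in\mathbb Z/m\mathbb Z$, put

$$V_p(w)=\sum_{k\le K,\ k\equiv p}v^kw^k.$$

By (7), (10) and periodicity,

$$V_p-J_p\sum_{p'}\sum_{j\equiv p-p'}w^jH_j(A)V_{p'}=J_p\sum_{k\le K,\ k\equiv p}w^kF_k(A)\iota\psi+R_p. \tag{12}$$

The remainder $R_p$ contains only powers above $K$, with coefficients of norm $O(Kt_1^{-K})$. Thus the right side of (12) is bounded, uniformly in $K$, on every circle of radius less than $t_1$.

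Write the left side as $(I-T_K(w))V$ on the complexification of $X^m$. The functions $T_K$ are analytic and locally uniformly bounded in the unit disk, and $T_K(0)=0$. By Lemma 2, we may pass to a subsequence on which $\dim X$ is constant and express $T_K$ in orthonormal bases. By Montel's theorem, a further subsequence converges locally uniformly to some $T$.

Since $\det(I-T(0))=1$, there is $t_2\in(\hat t,t_1)$ such that $I-T(w)$ is invertible on $|w|=t_2$. Then (12) bounds $V$ on that circle for all large $K$ in the subsequence. Cauchy's estimate gives $\|v^k\|=O(t_2^{-k})$ uniformly in $K$. Letting $K\to\infty$ gives $|x_k|=O(t_2^{-k})$, which contradicts Step 2. This proves the claim.

Since $\|h'\|=O(K^2)$ and $t_1\lambda<1$, the tangent iteration has a difference quotient of at least $2\lambda^K$ for large $K$. Take

$$s=\bar s,\quad l^0=\bar l,\quad g=\bar g+\epsilon h,\quad g'=\bar g+\epsilon(h+\eta h'),$$

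with $h$ from Lemma 3, and with $\eta$ and then $\epsilon$ small enough. The quotient for (2) is then at least $\lambda^K$. Lemma 2 bounds the entries. ∎

## V. Parameter Analysis

### A. The threshold one third

We now evaluate the two radii in Theorem 2. Define

$$\lambda_*(a)=\begin{cases}1,&0\le a\le1/3,\\[1mm] \sqrt{\dfrac{8a^2}{6a-1-a^2}},&1/3<a<1/2 .\end{cases}$$

**Theorem 3.** Suppose that Assumption 1 holds.

(i) If $\alpha_1>1/3$ and

$$\tau_1(3\alpha_1-1)^2\ge4(2+\beta_1)\beta, \tag{13}$$

then $t_0<1$, so the exponential examples of Theorem 2 exist. Condition (13) holds automatically when $\alpha_1\ge0.49$.

(ii) Fix $\alpha_1$ and let $(1+\beta_1)\beta/\tau_1\to0$. Then $1/t_0$ and $1/t_*$ both tend to $\lambda_*(\alpha_1)$, uniformly in the remaining parameters.

*Proof.* We first prove (i). Take $w=e^{\mathrm i\theta}$ with

$$\delta:=1-\cos\theta=\frac{3\alpha_1-1}{4\alpha_1}\in(0,1/4).$$

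Direct calculation gives

$$1-\operatorname{Re}H(w,0)=\delta(1-3a_1+2a_1\delta)+b(1-\delta)-bc\operatorname{Re}\frac{w}{D(w,0)} .$$

The first term is at most $-(3\alpha_1-1)^2/(8\alpha_1)+b\beta_1$. For the last term, note that

$$D(w,0)/w=c-(1+a_2)\delta-\mathrm i(1-a_2)\sin\theta.$$

We use (5) and the inequality $8(1-2a)(1+a)\le9(1-a)^2$ with $a=|a_2|$. They give

$$-c\operatorname{Re}\frac w{D(w,0)}\le\frac{c(1+a_2)}{(1-a_2)^2(2-\delta)}\le\frac9{8(2-\delta)}<1 .$$

Consequently,

$$1-\operatorname{Re}H(w,0)<-\tfrac14(3\alpha_1-1)^2+(2+\beta_1)b\le0,$$

and continuity gives $t_0<1$. If $\alpha_1\ge0.49$, then (4) gives $\tau_1>50(1+2\beta_1)\beta$, which implies (13).

Now we prove (ii). Since $D(0,\xi)=1$ and $D$ has no zero in the closed unit disk, $|D(w,\xi)|\ge(1-|w|)^2$. Hence, for $|w|<1$,

$$|1-H(w,\xi)-(1-w)(1-\alpha_1w)|\le b\big(1+2\beta_1+(1-|w|)^{-2}\big).$$

It remains to find the sign of $\varphi(w)=\operatorname{Re}[(1-w)(1-aw)]$ for $a=\alpha_1$. Write $x=\operatorname{Re}w$.

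If $a\le1/3$, then $\varphi(w)\ge(1-x)(1-a-2ax)>0$ in the open unit disk.

If $a>1/3$, then

$$\varphi(w)=2a\Big(x-\frac{1+a}{4a}\Big)^2+a\big(\lambda_*(a)^{-2}-|w|^2\big).$$

Moreover, $(1+a)/(4a)\le1/\lambda_*(a)<1$, where the first inequality is equivalent to $(3a-1)(a-3)\le0$. Thus $\varphi$ is positive for $|w|<1/\lambda_*(a)$ and takes negative values on every larger circle. Locally uniform convergence proves the assertion. ∎

Theorems 1 and 3 show that $1/3$ is the largest bound on $\alpha_i/\rho_i$ under which all sufficiently small steps give subexponential sensitivity. The limiting growth factor approaches $\sqrt{8/7}$ as $\alpha_1\to1/2$.

The parameter study in [1] includes $\alpha_1=0.41$ and $\beta_1=0$. For these values, (13) holds once $\tau_1\ge152\beta$. The step formula used in that study meets this bound whenever its constant $\epsilon$ is at most $0.02$.

### B. Pixelwise sensitivity

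Let $\Lambda_K^\infty$ be the supremum of

$$\frac{\|l^K(s)-l^K(s')\|_\infty}{\|s-s'\|_\infty}$$

over image sizes, edge maps, common starting points, and images $s\ne s'$.

**Theorem 4.** Suppose that Assumption 1 holds, and let $K\ge2$.

(i) For anisotropic TV and $\alpha_i=\beta_i=0$, we have $\Lambda_K^\infty\le2K$.

(ii) For either TV, if $\tau_1\alpha_1>(1+\beta_1)\beta$, then

$$\Lambda_K^\infty\ge\frac\beta{\tau_1}\Big(1+\alpha_1-\frac{(1+\beta_1)\beta}{\tau_1}\Big)^{K-1}.$$

*Proof.* For (i), we use the classical fact that the anisotropic proximal map is nonexpansive in the maximum norm. To see it, subtract two optimality conditions and sum over the set where the difference of the outputs is maximal. Each boundary edge contributes a nonnegative term, by monotonicity of $\partial|\cdot|$.

By (5), the matrix $(1-c)I-\kappa A$ has nonnegative entries and row sums $1-c$. Thus each step of (2) increases the larger of the two block differences by at most $2\|s-s'\|_\infty$.

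For (ii), note that $H_1=1+a_1-b+bc$ exceeds the base of the stated power, and in particular $H_1>1$. Take $m=K$ tanks with $\sigma_j=\sigma^j/3$, where $0<\sigma<1$. At step $k\ge2$, match only the tanks $k-2$ and $k-1$.

In (10), use $h'=0$ and $f'=-P^{-1}1_{B_0}$. Since $f'\in\mathcal C$,

$$\|Q(bf')-bf'\|^2\le b^2\langle Wf',f'\rangle=O(P^{-1}).$$

Let $P\to\infty$ with $K$ and $\sigma$ fixed. By Lemma 4, the values of $Pv^k$ on the tanks converge to the solution of (10) with $A=0$ and $J_k=\Pi_k$.

In this limit, tank $0$ has value $-b$ at step $1$. Its argument at step $2$ is $-b(H_1+1-c)$, which has modulus at least $bH_1$. For $k\ge2$, tank $k-1$ has value zero before step $k$. At step $k$, it receives the fraction $1/(1+\sigma^2)$ of the argument on tank $k-2$. Its own argument at the next step is $H_1$ times this value.

The last tank therefore has modulus at least $b\,(H_1/(1+\sigma^2))^{K-1}$ at step $K$. Since $P\|f'\|_\infty=1$, letting $\sigma\to0$ proves the bound. ∎

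## VI. Conclusion

For constant parameters and small steps, the convergence guarantee of [1] can be strengthened to polynomial stability in the edge map for inertia below $1/3$. This is impossible for any illumination inertia between $1/3$ and $1/2$. In that range, the iterates on an $n\times n$ image can amplify an error by $e^{\Omega(n)}$, although the minimizers amplify it only by $O(n)$.

Our lower bounds measure Lipschitz constants, so both the perturbation and its effect may be very small. The edge maps are constructed, and we do not claim that a trained network produces them. The two growth bounds in Theorem 2 are shown to agree in the small-step limit, and the exact growth factor for general step sizes remains open.

## References

[1] C. Huang, Z. Wu, and T. Zeng, "Edge-guided low-light image enhancement with inertial Bregman alternating linearized minimization," arXiv:2403.01142, 2024.

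[2] P. Ochs, R. Ranftl, T. Brox, and T. Pock, "Techniques for gradient-based bilevel optimization with non-smooth lower level problems," *J. Math. Imaging Vis.*, vol. 56, 2016.

[3] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," in *Proc. NeurIPS*, 2021.

[4] J. Bolte, E. Pauwels, and S. Vaiter, "Automatic differentiation of nonsmooth iterative algorithms," in *Proc. NeurIPS*, 2022.

[5] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *Proc. ICML*, 2016.

[6] T. Pock and S. Sabach, "Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[7] L. T. K. Hien, D. N. Phan, and N. Gillis, "An inertial block majorization minimization framework for nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, vol. 24, 2023.

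[8] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, vol. 9, 2001.

[9] D. A. Lorenz and T. Pock, "An inertial forward-backward algorithm for monotone inclusions," *J. Math. Imaging Vis.*, vol. 51, 2015.

[10] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part II," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[12] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[13] C. Louchet and L. Moisan, "Total variation as a local filter," *SIAM J. Imaging Sci.*, vol. 4, 2011.

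[14] T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270, 2026.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.
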